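# Concentration of Joule heat and non-existence of optimal controls in coefficients for the multi-dimensional thermistor problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the thermistor system in which the exponent of the $p$-Laplacian is a function $\sigma(\theta)$ of the temperature and the heat conductivity matrix is a control. Let $N\ge3$ and $1<\alpha<2<\beta$. We assume that the admissible ellipticity ratio of the controls is large enough and, if $N=3$, that the boundary has a flat piece. We construct a smooth monotone law $\sigma$ with values in $[\alpha,\beta]$, a smooth source, and a $BV$-bounded sequence of controls with regular states whose Joule heat concentrates on a Cantor set. For $N\geq4$ this set lies inside the domain, and the limit solves Zhikov's relaxed system with a nonzero singular heat source. For $N=3$ it lies on the boundary. In both cases the set of feasible solutions is not closed, and for a suitable bounded target temperature there is no optimal control.

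**Keywords:** thermistor problem, $p(x)$-Laplacian, control in coefficients, defect measure, Lavrentiev phenomenon

## 1. Introduction

### 1.1. The settings

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain with $\partial\Omega=\Gamma_D\cup\Gamma_N$. The part $\Gamma_D$ has positive surface measure, and $\Gamma_N$ may be empty. Given $r>1$, $\theta_d\in L^r(\Omega)$, $g\in L^\infty(\Omega)^N$ and a continuous function $\sigma:\mathbb R\to[\alpha,\beta]$, Kogut (2019) considers the optimal control problem (OCP)

$$\text{Minimize}\quad J=\int_\Omega|\theta-\theta_d|^r\,dx\tag{1}$$

subject to $p=\sigma(\theta)$ and

$$\operatorname{div}A_p(\nabla u)=\operatorname{div}g\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_D,\qquad A_p(\nabla u)\cdot\nu=0\ \text{ on }\Gamma_N,\tag{2}$$

$$-\operatorname{div}(B\nabla\theta)=|\nabla u|^p\ \text{ in }\Omega,\qquad\theta|_{\partial\Omega}=0,\tag{3}$$

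$$B\in\mathfrak B_{ad}=\Big\{B\in BV(\Omega)^{N\times N}:\ m_1I\le B\le m_2I,\ \int_\Omega|Db_{ij}|\le\mu\Big\}.\tag{4}$$

Here $A_p(\xi)=|\xi|^{p-2}\xi$ and $g\cdot\nu=0$ on $\Gamma_N$. We take all conductivity matrices to be symmetric.

Let $W^{p}$ be the space of functions $u\in W^{1,1}(\Omega)$ which vanish on $\Gamma_D$ and satisfy $|\nabla u|^p\in L^1(\Omega)$. Let $H^p$ be the closure in $W^p$ of the functions from $C_0^\infty(\mathbb R^N)$ vanishing on $\Gamma_D$. A function $u\in W^p$ is a *weak solution* of (2) if $\int A_p(\nabla u)\cdot\nabla\varphi=\int g\cdot\nabla\varphi$ for all these smooth functions $\varphi$. It is the *$H$-solution* if also $u\in H^p$. In that case

$$\int_\Omega|\nabla u|^p\,dx=\int_\Omega g\cdot\nabla u\,dx.\tag{5}$$

The set $\Xi_0$ of *feasible solutions* consists of the triples $(B,u,\theta)$ in which $B\in\mathfrak B_{ad}$, $u$ is the $H$-solution of (2), and $\theta\in W_0^{1,1}(\Omega)\cap L^r(\Omega)$ solves (3) in the sense of distributions. Our results do not change if $\theta$ is required to lie in a smaller Sobolev space containing $H_0^1(\Omega)$, or to be the duality solution.

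### 1.2. The relaxed system and earlier work

Regular solutions of thermistor systems of this type are known to exist under smallness conditions (see Zhikov, 2008; Pimentel and Urbano, 2020). For large data, Zhikov (2011, Theorem 7.2) solved the Dirichlet problem, under a bound on the gap between $\alpha$ and $\beta$, after replacing (3) with

$$-\operatorname{div}(B\nabla\theta)=\operatorname{div}\big[(A_p(\nabla u)-g)u\big]+g\cdot\nabla u.\tag{6}$$

For regular solutions, (3) and (6) are equivalent. For limits of regular solutions, the right-hand side of (6) may exceed $|\nabla u|^p$ by a singular measure. The basic question is whether such a measure ever appears. Kogut (2019) lists the related questions for the OCP as open: whether $\Xi_0$ is closed, and whether optimal solutions exist. His approach confines $p$ to a class with a fixed logarithmic modulus of continuity.

For a *prescribed* exponent, singular behaviour is well known. Zhikov (1986) showed that $H^p\neq W^p$ is possible. Fonseca, Malý and Mingione (2004) found minimizers with fractal singular sets under nonstandard growth. Balci, Diening and Surnachev (2020) obtained Lavrentiev gaps from two regions of large exponent that touch along a Cantor set. Concentration in general div–curl products was studied by Briane, Casado-Díaz and Murat (2009). In the thermistor problem, however, the exponent must be generated by the heat of the solution itself. We know of no earlier example of concentration under this constraint.

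### 1.3. Main results

Throughout the paper, $N\ge3$ and $1<\alpha<2<\beta<\infty$. If $N=3$, we also assume that $\Omega$ coincides with a half-space near some boundary point.

**Theorem 1** *There is $\Lambda=\Lambda(N,\alpha,\beta)$ with the following property. Let $m_2\ge\Lambda m_1>0$, $\mu>0$ and $\varepsilon_0>0$. Then there exist a nondecreasing $\sigma\in C^\infty(\mathbb R;[\alpha,\beta])$, a field $g\in C_0^\infty(\Omega)^N$ and a sequence $(B_n,u_n,\theta_n)\in\Xi_0$ such that:*

*(i) $u_n\in C^1(\Omega)$, the function $\theta_n\in C(\overline\Omega)$ is locally Lipschitz in $\Omega$, and $p_n=\sigma(\theta_n)$ is smooth. The functions $u_n$ and $\theta_n$ are uniformly bounded.*

*(ii) $B_n\to B\in\mathfrak B_{ad}$ in $L^1$, $u_n\rightharpoonup u$ in $W^{1,\alpha}(\Omega)$, and $\theta_n\rightharpoonup\theta$ in $H_0^1(\Omega)$. With $p=\sigma(\theta)$,*

$$|\nabla u_n|^{p_n}dx\overset{*}{\rightharpoonup}|\nabla u|^pdx+\mathfrak s\quad\text{as measures on }\overline\Omega,\tag{7}$$

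*where $\mathfrak s\ne0$ is comparable to the Hausdorff measure $\mathcal H^d$ on a Cantor set $K$.*

*(iii) $u$ is a weak solution of (2), equation (6) holds, and*

$$\int_\Omega g\cdot\nabla u\,dx=\int_\Omega|\nabla u|^p\,dx+\mathfrak s(K).\tag{8}$$

*In particular, $u\notin H^p$ and $(B,u,\theta)\notin\Xi_0$. The function $\theta$ is essentially discontinuous at each point of $K$.*

*(iv) If $N=3$, then $K\subset\partial\Omega$ and $0<d<1$. If $N\ge4$, then $K\subset\Omega$, $N-2<d<N-1$, and*

$$-\operatorname{div}(B\nabla\theta)=|\nabla u|^p+\mathfrak s\ \text{ in }\Omega,\qquad\int_\Omega|\nabla u|^p\,dx\le\varepsilon_0\,\mathfrak s(K).\tag{9}$$

Thus, for $N\ge4$, the relaxed system has solutions that do not solve the original one, and nearly all of their heat can be singular.

**Theorem 2** *The data in Theorem 1 can be chosen so that, for the target $\theta_d=\theta\in H_0^1(\Omega)\cap L^\infty(\Omega)$, the infimum of $J$ over $\Xi_0$ is zero and is not attained.*

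*If $N\ge4$, it is not attained among distributional solutions of (2)–(4) either. Indeed, $\operatorname{div}(B'\nabla\theta)\notin L^1(\Omega)$ for every measurable symmetric $B'$ with $m_1I\le B'\le m_2I$.*

**Remark 1** The difference $\beta-\alpha$ may be arbitrarily small, so the gap conditions of Zhikov (2011) and Kogut (2019) can be met. The exponents $p_n$ are smooth, so the hypothesis of Theorem 1 in Kogut (2019) holds for a large log-Hölder constant. Hence optimality in that theorem must be understood within its restricted class of exponents. Unlike in the counterexamples of Murat (1977), our controls converge strongly.

**Remark 2** Some restriction on the exponents is necessary. If $\beta<2$, uniformly bounded $H$-solutions have Joule heat at most $Cs^{N-\beta}$ in balls of radius $s$, by the Caccioppoli inequality. The corresponding temperatures in $H_0^1(\Omega)$ are then uniformly Hölder continuous.

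The construction is an electric circuit that keeps itself hot. A wire of radius $\rho$, in which $p=\beta$, maintains a temperature of order one when $|\nabla u|^\beta\approx\rho^{-2}$. It then carries the current $\rho^{N-3+2/\beta}$ and loses a unit of voltage over the length $\rho^{2/\beta}$. The cold surrounding medium, where $p=\alpha<2$, is almost an insulator. Two trees of short wires lead the current, with little loss of voltage, to many parallel resistors that shrink to a Cantor set.

The trees are a skeleton of the geometry of Balci, Diening and Surnachev (2020). Section 2 contains an estimate near the surface of a wire which is uniform in the radius. In Section 3 we turn the circuit into an exact solution, and in Section 4 we pass to the limit.

## 2. Preliminaries and some auxiliary results

Balls are denoted by $\mathbb B_s(x)$, and $\beta'=\beta/(\beta-1)$. Unless stated otherwise, the positive constants $c$, $C$ and those implicit in $\asymp$ depend only on $N,\alpha,\beta$.

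Fix a nondecreasing $\sigma_0\in C^\infty(\mathbb R)$ such that

$$\sigma_0=\alpha\ \text{ on }(-\infty,1],\qquad\sigma_0=\beta\ \text{ on }[2,\infty),\qquad\sigma_0(2-\tau)=\beta-c_0e^{-1/\tau}\ \text{ for }0<\tau\le\tfrac14,\tag{10}$$

where $c_0$ is chosen so that $\alpha<\sigma_0(7/4)<2$. Fix also $\tau_1\in(0,1/4)$ and $q$ with $\alpha_1:=\sigma_0(2-\tau_1)<q<2$.

### 2.1. On gradient bounds

Besides classical linear theory (Gilbarg and Trudinger, 1983; Agmon, Douglis and Nirenberg, 1959), we use two known results.

**(R1)** Let $p:\mathbb B_2\to[\alpha,\beta]$ and $\log a$ be bounded Lipschitz functions, and let $f$ be bounded. If $-\operatorname{div}(aA_p(\nabla v))=f$ in $\mathbb B_2$, then $\nabla v$ is Hölder continuous in $\mathbb B_1$. Its Hölder exponent and norm are controlled by these data and by $\int|\nabla v|^p$ (Fan and Zhao, 1999; Fan, 2007).

**(R2)** Let a $\beta$-harmonic function satisfy the natural boundary condition on a smooth boundary piece. Then, locally up to that piece, $|\nabla v|^\beta$ is bounded by a constant times its average. This follows from local boundedness and Theorem 2 of Lieberman (1988), by homogeneity.

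**Lemma 1** *Let $\operatorname{div}A_p(\nabla v)=0$ in $\mathbb B_{2s}(x_0)$, with $\alpha\le p\le\beta$. Let $X\geq2$ be an upper bound for the average of $|\nabla v|^p$ over this ball, and suppose that $s\|\nabla p\|_\infty\log X\le C_0$. Then $|\nabla v|^p\le C(C_0)X$ in $\mathbb B_s(x_0)$.*

**Proof** Put $k=X^{1/p(x_0)}$. Apply (R1) to $v(x_0+sy)/(sk)$, with the coefficient $a(y)=k^{p(x_0+sy)-p(x_0)}$. □

### 2.2. On a transition layer of high contrast

Consider a region of $\mathbb R^N$ with smooth coordinates $(y,z)\in\mathcal C=\{|y|<1,\ |z|<1\}$, where $y\in\mathbb R^{N-1}$. Assume that the coordinate map and its inverse are bounded in $C^3$ by $C_0$. Gradients and volumes remain Euclidean. Let $\mathcal C'=\{|y|<1/2,\ |z|<1/2\}$.

**Proposition 1** *Let $0<\delta\le1/4$ and $p=P(z):=\sigma_0(2-z/\delta)$. Suppose that*

$$\operatorname{div}A_p(\nabla v)=0\ \text{ in }\mathcal C,\qquad|v|\le C_0M,\qquad\int_{\mathcal C}|\nabla v|^p\le C_0M^2.$$

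*If $M\ge M_0(\delta,C_0)$, then*

$$\int_{\mathcal C'}|\nabla v|^{2Np}\le CM^{4N},\qquad|\nabla v|^p\le M^q\ \text{ in }\mathcal C'\cap\{z\ge\delta\}.\tag{11}$$

*The constant $C$ may depend on $C_0$, but not on $\delta$ or $M$.*

**Proof** Put $L=\log M$, $z_1=\tau_1\delta$ and $z_2=\delta/4$. We increase $M_0$ as needed.

*Step 1: the scales of the layer.* On a ball of radius $\delta/L$ the exponent oscillates by at most $C/L$. The Caccioppoli inequality and Lemma 1 therefore give

$$|\nabla v|\le CML/\delta\le ML^2\quad\text{for }|y|,|z|\le3/4.\tag{12}$$

In particular, $|\nabla v|^p\le(ML^2)^{\alpha_1}$ for $z\ge z_1$. This proves the second part of (11). Below, all errors of size $L^CM^{\alpha_1}$ are replaced by $M^q$.

Let $\phi(z)=L(\beta-P(z))/\beta$. For $z'\le z$ and $\xi\ge0$,

$$\xi^{P(z)}\le(\xi^{P(z')}+M)^{P(z)/P(z')}\le e^{\phi(z')-\phi(z)}(\xi^{P(z')}+M).\tag{13}$$

Define $z_*$ by $\phi(z_*)=1$, so that $z_*=\delta/\log(c_0L/\beta)$. Put $\ell=1/\phi'(z_*)=z_*^2/\delta$. For large $M$ we have $1/L\le\ell\ll z_*\ll z_1$. Formula (10) yields

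$$\phi(z)+\ell\phi'(z)\le Ce^{-(z_*-z)/(2\ell)}\ \text{ for }z\le z_*,\qquad0\le\phi''\le\frac{4\phi'}\ell,\quad\phi'\le L^2\ \text{ on }[z_*/2,z_2].\tag{14}$$

To see the first bound for $z>0$, put $X=\delta/z-\delta/z_*\ge(z_*-z)/\ell$. Then $\phi=e^{-X}$ and $\ell\phi'=e^{-X}(1+Xz_*/\delta)^2$.

*Step 2: the energy above a slice.* Fix $|y_0|\le1/2$ and set

$$D_s=\{|y-y_0|<s\},\qquad E(s,b)=\int_{D_s\times(b,z_2)}|\nabla v|^p.$$

Call $(b,\lambda)\in[-1/2,z_1]\times(0,1]$ *admissible* if

$$\phi(z)-\phi(z')\ge(z-z')/\lambda-1\quad\text{for }b\le z'\le z\le z_2.$$

For such a pair we have

$$\int_b^{z_2}\xi^{P(z)}dz\le C\lambda(\xi^{P(b)}+M),\tag{15}$$

$$\int_b^{z_2}\Big|\frac{v(y,z)-v(y,b)}\lambda\Big|^{P(z)}dz\le C\int_b^{z_2}(|\nabla v|^p+M)\,dz.\tag{16}$$

The first inequality follows directly from (13). For the second, apply Jensen's inequality with the measure $(2\beta\lambda)^{-1}e^{-(z-z')/(2\beta\lambda)}dz'$ on $(b,z)$, whose mass is at most one. It bounds the integrand on the left by

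$$\frac C\lambda\int_b^ze^{(z-z')/(2\lambda)}|\nabla v(y,z')|^{P(z)}dz'\le\frac C\lambda\int_b^ze^{-(z-z')/(2\lambda)}\big(|\nabla v(y,z')|^{P(z')}+M\big)dz'.$$

Integration in $z$ gives (16).

Let $\chi(z)$ be a cut-off which equals $1$ for $z\le z_1$ and $0$ for $z\geq z_2$. Let $\eta(y)$ be a cut-off between $D_s$ and $D_{s+s'}$, where $s'\ge1/L$ and $s+s'\le1/4$. Test the equation with $\eta\chi\,(v-v(y,b))\mathbf 1_{\{z>b\}}$. After Young's inequality, the term containing $\nabla[v(y,b)]$ is controlled by (15), the term containing $\nabla\eta$ by (16), and the region $z\ge z_1$ by (12). We obtain

$$E(s,b)\le C\lambda\int_{D_{s+s'}}|\nabla v|^p(y,b)\,dy+C\frac\lambda{s'}E(s+s',b)+M^q.\tag{17}$$

*Step 3: decay down to the scale $\ell$.* Put $\Phi(s)=E(s,z_*-s)$ and $\gamma=1/(4N)$. We claim that

$$\Phi(s)\le CM^2s^{N-\gamma}\quad\text{for }\ell\le s\le1/4.\tag{18}$$

We use Campanato's comparison method. Let $k\ge2$ be an integer and let $k4^k\ell\le s\le1/4$. In $Q=D_s\times(z_*-s,z_*)$ we have $\phi\le1$, so (12) gives $|\nabla v|^\beta\le C|\nabla v|^p$.

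Let $v_0$ minimize $\int_Q|\nabla v_0|^\beta$ among the functions equal to $v$ on $\partial Q\setminus\{z=z_*\}$. Then $|v_0|\le C_0M$ and $\int_Q|\nabla v_0|^\beta\le C\Phi(s)$. The $k$ layers $2^i\ell<z_*-z<2^{i+1}\ell$, $k\le i<2k$, are disjoint. Hence there is $b=z_*-\lambda$, with $2^k\ell\le\lambda\le4^k\ell$, such that $(v-v_0)(\cdot,b)\in W_0^{1,\beta}(D_s)$ and

$$\lambda\int_{D_s}\big(|\nabla v|^p+|\nabla v_0|^\beta\big)(y,b)\,dy\le C\Phi(s)/k.\tag{19}$$

The pair $(b,\lambda)$ is admissible, since $\phi'\ge1/\ell$ on $[z_*,z_2]$.

The function $\psi=\chi(z)\,(v-v_0)(y,\min\{z,b\})$ is a test function for both $v$ and $v_0$. By (15) and (19),

$$\int_{\{z>b\}}|\nabla\psi|^p+\int_{Q\cap\{z>b\}}|\nabla\psi|^\beta\le C\Phi(s)/k+M^q.$$

Let $Q'=Q\cap\{z<b\}$. The two equations and Young's inequality imply

$$\Big|\int_{Q'}\big(A_p(\nabla v)-A_\beta(\nabla v_0)\big)\cdot\nabla(v-v_0)\Big|\le Ck^{-1/\beta}\Phi(s)+CkM^q.$$

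On $Q'$ we have $\phi\le C/k$ by (14), and $|A_p(\nabla v)-A_\beta(\nabla v)|\le1+C\phi|\nabla v|^{\beta-1}$ by (12). By the strong monotonicity of $A_\beta$,

$$\int_{Q'}|\nabla(v-v_0)|^\beta\le Ck^{-1/\beta}\Phi(s)+CkM^q.$$

Now apply (R2) to $v_0$, and estimate $E(s/2,b)$ by (17) and (19). For $\tau\le1/2$ this gives

$$\Phi(\tau s)\le C(\tau^N+k^{-1/\beta})\Phi(s)+CkM^q.$$

Choose $\tau$ and then $k$ so that the coefficient of $\Phi(s)$ is at most $\frac12\tau^{N-\gamma}$. Since $M^q\le M^2\ell^N$, iteration proves (18).

*Step 4: pointwise bounds.* Let $-1/2<z\le z_*$ and $s=\ell+z_*-z$. By (14), $s\phi'\le C$ on the ball of radius $cs$ about $(y_0,z)$. Lemma 1 and (18), or the total energy bound if $s>1/8$, give

$$|\nabla v|^p(y_0,z)\le CM^2(\ell+z_*-z)^{-\gamma}.$$

Next let $z_*\le z\le z_1$, and put $\lambda=e^{4(N+1)}/\phi'(z)$. Then $L^{-2}\le\lambda\le C\ell$. By (14), the pair $(b,\lambda)$ is admissible for $z-(N+1)\ell\le b\le z$. Averaging (17), with $s'=\ell$, over an interval of slices in this range yields

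$$E(s,b+\ell)\le C(\lambda/\ell)E(s+\ell,b)+M^q.$$

Using this inequality $N$ times, we get

$$E(\ell,z-\ell)\le C(\lambda/\ell)^N\Phi((N+1)\ell)+CM^q\le CM^2\lambda^N\ell^{-\gamma}.$$

Lemma 1 on a ball of radius $c\lambda$ now gives $|\nabla v|^p(y_0,z)\le CM^2\ell^{-\gamma}$.

By (18) and a covering in $y$, the energy in $\mathcal C'\cap\{z_*<z<z_1\}$ is at most $CM^2\ell^{1-\gamma}$. This region therefore contributes at most $CM^{4N}\ell^{1-2N\gamma}$ to the integral in (11). Since $2N\gamma=1/2$, its contribution and that of $\{z<z_*\}$ are both at most $CM^{4N}$. The region $z>z_1$ was treated in Step 1. □

## 3. On self-heated networks and their properties

### 3.1. The geometry

Put $m=1$ if $N=3$ and $m=N-1$ if $N\ge4$. Let $\kappa=N-3+2/\beta$. We take

$$d=1-\gamma_1\ \text{ if }N=3,\qquad d\in(N-2,\,N-2+\gamma_1]\ \text{ if }N\ge4.$$

Here $\gamma_1=\gamma_1(N,\alpha,\beta)\in(0,(2-q)/2]$ is so small that the numbers $d-\kappa$, $m-d$ and

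$$a:=1-\frac{2d}{\beta\kappa}$$

are bounded below by a positive constant. This is possible because $\beta>2$. For a small $R_0>0$ define

$$R_j=2^{-mj/d}R_0,\qquad\rho_j=R_j^{d/\kappa},\qquad h_j=\rho_j^{2/\beta}=R_j^{1-a}.\tag{20}$$

Then $R_{j+1}<R_j/2$, $\rho_j\ll R_j\ll h_j$, and $\rho_j^\kappa=h_j\rho_j^{N-3}=R_j^d=2^{-mj}R_0^d$.

The construction also involves a number $\delta\in(0,1/4]$ and an integer $n$ with $h_n\le R_0/2$. **The constants $c,C$ do not depend on $\delta,d,R_0,n$.** We always take $R_0$ small, depending on $\delta$, $d$ and $\Omega$. The symbol $o(1)$ refers to $R_0\to0$, uniformly in $n$ and in the position in the network.

**The graph.** For $0\le j\le n$ and $\omega_1,\dots,\omega_j\in\{-1,1\}^m$, consider the vertex

$$\Big(\sum_{i=1}^j(R_{i-1}-R_i)\omega_i,\ R_j+h_n\Big)\in\mathbb R^m\times\mathbb R.$$

For $j\geq1$, join it by an edge of *level* $j$ to the vertex obtained by deleting $\omega_j$. This gives a tree. Join its root $(0,R_0+h_n)$ to the *terminal* $(0,3R_0)$ by a *trunk* of level $0$.

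Add the mirror image of this graph in the last coordinate. Join each of the $2^{mn}$ leaves to its mirror image by an edge of level $n$, called a *resistor*. If $N=3$, add also a *shunt* of level $0$: the polygonal line through $(0,2R_0)$, $(h_0,2R_0)$, $(h_0,-2R_0)$, $(0,-2R_0)$. These four points count as vertices. Orient all edges from the upper terminal towards the lower one.

As $n\to\infty$, the resistors converge to the Cantor set

$$K=\Big\{\Big(\sum_{i\ge1}(R_{i-1}-R_i)\omega_i,\ 0\Big)\Big\}$$

of dimension $d$. The descendants of a vertex of generation $j$ lie over a cube of side $2R_j$, and these cubes are $cR_j$-separated. Comparing heights and horizontal projections, we obtain two facts:

- Edges of levels $i\le j$ without a common vertex are at distance at least $cR_i$.
- A ball of radius $s\ge cR_j$ meets at most $C(s/R_j)^d$ edges of level $j$.

**The wires.** If $N\ge4$, put the origin inside $\Omega$ and use each edge as the axis of a wire. If $N=3$, let $\Omega$ coincide with $\{x_3>0\}$ near the origin, and place the graph in $\{x_3=0\}$. In this case the axis for an edge of level $j$ is that edge lifted to the height $4\rho_j$.

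Near an axis of level $j$, and at distance more than $C\rho_j$ from its ends, set

$$t(x)=4\big(\operatorname{dist}(x,\text{axis})/\rho_j-1\big).$$

After division by $\rho_j$, only finitely many configurations of axes and radii occur at the vertices. They do not depend on $d$, since $\rho_{j+1}/\rho_j=2^{-m/\kappa}$.

For each configuration, fix a smoothly rounded junction of the cylinders (a cap at a terminal) and a continuous extension of $t$ to it. We require that $t$ be smooth and without critical points on $\{|t|\le2\}$, and that the surface $\{t=0\}$ be connected. For $N=3$ we also require $\{t\le2\}\subset\{x_3>0\}$. Use dilates of these models at all vertices, symmetrically in the two halves. Put

$$T^-=\{t<-1/2\},\qquad T=\{t<0\},\qquad T^+=\{t<1\}.$$

These sets are compactly contained in $\Omega$, and $\Omega\setminus\overline T$ is connected.

Cut $T^+$ by cross-sections into *cells*. There is one *vertex cell* at each vertex, which is a dilate of a fixed model. The other cells are *cylindrical*, with length between $\rho_j$ and $2\rho_j$. On a cell of level $j$ write $\rho=\rho_j$; a vertex cell has the smallest level of its edges. All local estimates at the scale $\rho$ have uniform constants.

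Let $\mathfrak m=\rho^{-2}\mathbf 1_{T^+}dx$. A trunk or tree wire of level $j$ has mass $\asymp R_j^{d+a}$. A resistor has mass $\asymp R_n^d$, and the shunt has mass $\asymp R_0^d$. Hence

$$\mathfrak m(T^+)\le CR_0^d,\qquad\mathfrak m(\text{trunks and trees})\le CR_0^{d+a}.\tag{21}$$

If $x$ is within $CR_j$ of an edge of level $j$ and $s\geq cR_j$, then $\mathbb B_s(x)$ meets only levels $i$ with $R_i\le Cs$. Counting their edges gives

$$\mathfrak m(\mathbb B_s(x))\le Cs^d.\tag{22}$$

### 3.2. The electric problem

Let $f_+\ge0$ be a fixed smooth bump, rescaled so that it is supported in $\{t<-1\}$ within the upper terminal cell $Q_+$ and has integral $R_0^d$. Let $f_-$ be its mirror image in the lower terminal cell $Q_-$. Put

$$f=f_+-f_-,\qquad g=-e_{m+1}\int_{-\infty}^{x_{m+1}}f\,dx_{m+1},\qquad p=\begin{cases}\sigma_0(1-t/\delta)&\text{in }T^+,\\ \alpha&\text{elsewhere.}\end{cases}\tag{23}$$

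Then $g\in C_0^\infty(\Omega)^N$ is independent of $n$, and $-\operatorname{div}g=f$. The exponent $p$ is smooth, equals $\beta$ on $\{t\le-\delta\}$, and equals $\alpha$ outside $T$.

Let $u$ be the $H$-solution of (2), obtained by convex minimization. By (R1), $u\in C^1(\Omega)$. Write $A=A_p(\nabla u)$ and $F=|\nabla u|^p$.

For a cell $Q$, let $\varphi_Q$ denote the mean of a function $\varphi$ over $Q\cap T^-$. For adjacent cells we have

$$|\varphi_Q-\varphi_{Q'}|\le C\rho^{1-N}\int_{(Q\cup Q')\cap T^-}|\nabla\varphi|.\tag{24}$$

Moreover,

$$\int_Q\Big|\frac{u-u_Q}\rho\Big|^p\le C\int_Q(F+1).\tag{25}$$

On $Q\cap T^-$, inequality (25) is the usual Poincaré inequality. For the rest of $Q$, integrate along the gradient lines of $t$, averaging over starting points in $\{-1<t<-1/2\}$. The exponent is nonincreasing along these lines. Thus $\xi^{p(x)}\le\xi^{p(x')}+1$ whenever $x'$ precedes $x$, and (25) follows from Jensen's inequality.

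**Lemma 2** *We have $\int_\Omega F\le CR_0^d$ and $|u|\le C$.*

**Proof** Sum (24) along the path from $Q_+$ to $Q_-$ through a resistor, and average over the $2^{mn}$ paths. A cell of level $j$ is used by a fraction at most $C2^{-mj}$ of them, and $R_0^d2^{-mj}\rho_j^{1-N}=\rho_j^{-2/\beta'}$. Together with the Poincaré inequality in $Q_\pm$, this gives

$$\Big|\int f\varphi\Big|+R_0^d|\varphi_{Q_+}-\varphi_{Q_-}|\le C\int_{S\cap T^-}\rho^{-2/\beta'}|\nabla\varphi|\le C\,\mathfrak m(S)^{1/\beta'}\|\nabla\varphi\|_{L^\beta(T^-)},\tag{26}$$

where $S$ is the union of the cells used. Take $\varphi=u$. By (5) and (21), $\int F\le CR_0^d$ and $|u_{Q_+}-u_{Q_-}|\le C$.

The interior estimate for $-\Delta_\beta u=f$ shows that, on $\operatorname{supp}f_\pm$,

$$|u-u_{Q_\pm}|\le C\rho_0(\rho_0^{-N}R_0^d)^{1/\beta}+C\rho_0^{1-2/\beta}\le C\rho_0^{(1-1/\beta)(1-2/\beta)}\le C.$$

Let $k=\max_{\operatorname{supp}f_+}u$. Test (2) with $(u-k)_+-(-k)_+\in H^p$. Since $\int f=0$, we get $\int_{\{u>k\}}F\le0$, so $u\le k$. In the same way, $u\ge\min_{\operatorname{supp}f_-}u$. Thus $u$ has oscillation at most $C$, and it vanishes on $\Gamma_D$. □

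From now on, $\chi=\chi(t)$ is a cut-off which equals $1$ for $t\le1/4$ and $0$ for $t\ge3/4$. On $\{1/4\le t\le1\}$ the bounded $\alpha$-harmonic function $u$ satisfies $|\nabla u|\le C/\rho$. In the tests below, this region, including all terms with $\nabla\chi$, therefore contributes $O(\rho^{N-\alpha})$ per cell.

For a cylindrical cell $Q$, let $\zeta_Q$ be the affine function that decreases from $1$ to $0$ along its oriented axis. Define the normalized current of a cylindrical cell and the normalized heat of any cell by

$$i_Q=\rho^{-\kappa}\int_Q\chi A\cdot\nabla\zeta_Q,\qquad e_Q=\rho^{2-N}\int_QF.$$

Since $|A|\le1+F^{1/\beta'}$,

$$|i_Q|\le Ce_Q^{1/\beta'}+o(1).\tag{27}$$

**Lemma 3** *Up to errors $o(1)$, the following statements hold.*

*(a) The current is constant along each edge and along the shunt. It equals $1$ on the edges at the terminals.*

*(b) On a tree edge, or on the trunk next to a root, it equals the mean of the currents of the resistors descending from that edge.*

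*(c) The mean current of all resistors, plus the current of the shunt if there is one, equals $1$.*

**Proof** Cut out a part of the network at some cylindrical cells. Test (2) with $\chi\zeta$, where $\zeta=1$ on that part and $\zeta$ decreases affinely to zero across the cut cells. This gives Kirchhoff's law for the quantities $\rho^\kappa i_Q$, with source $\int f\zeta$ and an error coming from $\nabla\chi$.

An edge of level $j$ has at most $Ch_j/\rho_j$ cells, so it contributes $O(\rho_j^{\kappa+2-\alpha})$ to the error. Together with all its descendants it contributes at most

$$C\sum_{i\ge j}2^{m(i-j)}\rho_i^{\kappa+2-\alpha}=C\rho_j^\kappa\sum_{i\ge j}\rho_i^{2-\alpha}=o(1)\rho_j^\kappa.$$

All three statements follow, since $\rho_j^\kappa=2^{-mj}\int f_+$. □

The next estimate uses the energy method for Saint-Venant's principle (compare Toupin, 1965).

**Lemma 4** *Let $k_Q=\lceil\log^2\rho\rceil$, and let $\iota_Q$ be the maximum of $|i_{Q'}|$ over the cylindrical cells within $k_Q$ steps of $Q$. Then $e_Q\le C\iota_Q^{\beta'}+o(1)$.*

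**Proof** For $k\le k_Q$, let $\mathcal U_k$ be the union of the cells within $k$ steps of $Q$. It contains at most one vertex cell. Put $E_k=\rho^{2-N}\int_{\mathcal U_k}F$.

Suppose that $\mathcal U_{k+1}\setminus\mathcal U_k$ consists of cylindrical cells $Q'$. Test (2) with $\chi\zeta(u-u_Q)$, where $\zeta=1$ on $\mathcal U_k$ and $\zeta$ decreases affinely to zero across each $Q'$. In the term containing $\nabla\zeta$, write

$$u-u_Q=(u-u_{Q'})+(u_{Q'}-u_Q).$$

The first part is estimated by (25) and Young's inequality. The second part is a constant which multiplies the current. By (24), it is at most $C(k+1)\rho^{1-2/\beta}E_{k+1}^{1/\beta}$ in absolute value. If $\mathcal U_k$ contains a terminal cell, the source term obeys the same bound as this current term, because then $\iota_Q\ge1/2$. Hence

$$E_k\le C(E_{k+1}-E_k)+C(k+1)\big(\iota_QE_{k+1}^{1/\beta}+\rho^{2-\alpha}\big).$$

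By Young's inequality, for a fixed $\vartheta<1$,

$$E_k\le\vartheta E_{k+1}+C(k+1)^2\big(\iota_Q^{\beta'}+\rho^{2-\alpha}\big).$$

For the at most one exceptional $k$, use $E_k\le E_{k+1}$. Iteration proves the lemma, since $\vartheta^{k_Q}E_{k_Q}\le C\vartheta^{k_Q}\rho^{2-N}=o(1)$. □

**Proposition 2** *The Joule heat has the following properties:*

*(a) $\int_QF\ge c\rho^{N-2}$ for each cylindrical cell;*

*(b) $\rho^{-N}\int_QF^{2N}\le C\rho^{-4N}$ for each cell, and $F\le\rho^{-q}$ in $T^+\setminus T$;*

*(c) for each ball of radius $s\le1$,*

$$\int_{(\mathbb B_s\cap\Omega)\setminus T}F\le Cs^{\min\{d,N-2\}+2-q}\le Cs^{\max\{d,N-2\}+(2-q)/2}.\tag{28}$$

**Proof** (a) Take a resistor or the shunt, and remove $k_Q+1$ cells at each end. The remaining chain has $\asymp\rho^{2/\beta-1}$ cells. Let $Q'$ and $Q''$ be its first and last cells, and put $i=i_{Q'}$ and $U=u_{Q'}-u_{Q''}$.

By Lemmas 3 and 4, $e_Q\le C|i|^{\beta'}+o(1)$ along the chain. By (27), $e_Q\ge c|i|^{\beta'}-o(1)$ for its cylindrical cells. We claim that

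$$|U|^\beta\le C|i|^{\beta'}+o(1),\qquad Ui\ge c|i|^{\beta'}-o(1).\tag{29}$$

The first inequality follows by summing (24). For the second, test (2) with $\chi\zeta(u-u_{Q''})$, where $\zeta$ cuts off affinely in $Q'$ and $Q''$. By (25),

$$\rho^{-\kappa}\int\chi\zeta F=Ui+O\big(\rho^{1-2/\beta}(e_{Q'}+e_{Q''})\big)+o(1).$$

The left-hand side is at least $c|i|^{\beta'}-o(1)$, which proves (29).

Since $|U|\le C$, (29) gives $|i|\le C$. By Lemma 3 all currents are bounded, and by Lemma 4 all $e_Q$ are bounded. By (24), the voltage drop along a branch of either tree is then at most $C\sum_jR_j^a=o(1)$. The drop along the trunks and the removed cells is also $o(1)$. Thus all resistors and the shunt have the same $U$, up to $o(1)$.

By Lemma 3(c), one of them has $i\ge1/3$, so (29) gives $U\ge c$. Applying (29) again, we find $i\ge c$ for each of them. Lemma 3 now gives $i_Q\ge c$ everywhere, and (a) follows from (27).

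(b) Apply Proposition 1 to $u(x_0+\rho\,\cdot)/\rho$, with $M=1/\rho$ and $z=t+\delta$. Its hypotheses hold because $|u|\le C$ and $e_Q\le C$. This covers the region $-1/2\le t<1/4$. In $T^-$, the interior gradient bound gives $F\le C\rho^{-2}$, since $\rho|f|\le C\rho^{-2/\beta'}$. For $t\ge1/4$ we already know that $F\le C\rho^{-\alpha}$.

(c) Let $\eta$ be a cut-off between $\mathbb B_s$ and $\mathbb B_{2s}$. Test (2) with $(\eta(1-\chi))^\alpha u$, and use (b) on $T^+\setminus T$. This gives

$$\int_{(\mathbb B_s\cap\Omega)\setminus T}F\le Cs^{N-\alpha}+C\int_{\mathbb B_{2s}}\rho^{2-q}\,d\mathfrak m.$$

The cells with $\rho>s$ contribute at most $Cs^{N-q}$. If $\rho_j\le s\le R_j$, the cells of level $j$ have mass at most $Cs\rho_j^{N-3}\le Cs^{N-2}$ in the ball. If $s\geq R_j$, their mass is at most $Cs^d$. Summation of $\rho_j^{2-q}$ over the levels with $\rho_j\le s$ proves (28). □

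### 3.3. The thermal problem

We now find a conductivity for which the heat $F$ produces the exponent (23). On $\partial T$ write $\nu=\nabla t/|\nabla t|$.

**Lemma 5** *Let $Y\in H_0^1(\Omega)$ be equal to $1$ on $T$ and harmonic in $\Omega\setminus\overline T$. Then $-\partial_\nu Y\ge c/\rho$ on $\partial T$.*

**Proof** Fix a point of $\partial T$ of level $j$. It suffices to find, within distance $C\rho_j$ of it, a point $x$ with $Y(x)\le1/2$ that is at distance at least $c\rho_j$ from $\partial T\cup\partial\Omega$. A Harnack chain of bounded length and Hopf's barrier, applied to $1-Y$, then give the claim.

If $N=3$, such a point exists near the flat boundary, on which $Y=0$.

If $N\ge4$, put $V(x)=\int|x-y|^{2-N}d\mathfrak m(y)$. Since $V\ge c$ on $\overline T$, we have $Y\le CV$. For a large fixed $k$, choose $x$ within $Ck\rho_j$ of the given point and at distance at least $k\rho_j$ from $T^+$. For $s\le cR_j$, the ball $\mathbb B_s(x)$ meets only neighbouring wires, so its mass is at most $Cs\rho_j^{N-3}$. Together with (21) and (22), this gives

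$$V(x)\le C\rho_j^{N-3}\int_{k\rho_j}^\infty s^{2-N}ds+C\int_0^\infty s^{1-N}\min\{s,R_0\}^d\,ds\le Ck^{3-N}+o(1).$$

Here we used $d>N-2$. Choose $k$ large and then $R_0$ small. □

**Proposition 3** *There are $\delta\in(0,1/4]$ and $0<c_*\le C_*$, depending only on $N,\alpha,\beta$, such that the following holds for small $R_0$. There exist a locally Lipschitz function $\theta\in H_0^1(\Omega)\cap C(\overline\Omega)$ and a symmetric matrix field $B$ which satisfy (3) and*

$$\sigma_0(\theta)=p,\qquad0\le\theta\le4,\qquad c_*I\le B\le C_*I,\qquad\int_\Omega|DB|=o(1).$$

*Moreover, $\theta=1-t/\delta$ on $\{-\delta\le t\le0\}$.*

**Proof** *Step 1: the heat flux inside the wires.* Let $w\in H_0^1(T)$ solve $-\Delta w=F$. Its extension by zero satisfies $-\Delta w\le F\mathbf 1_T$ in $\mathbb R^N$. About a maximum point of $w$, take a ball of radius $C\rho$ with at least half of its volume outside $T$. The mean value inequality and Proposition 2(b) give $\max w\le\frac12\max w+C$. Hence $0\le w\le C$.

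By Proposition 2(a),(b), each cylindrical cell satisfies $\int_{Q\cap\{t<-c\}}F\ge c\rho^{N-2}$. Therefore $w\ge c$ on some ball of radius $c\rho$ near that cell. The weak Harnack inequality and Hopf's barrier give

$$-\partial_\nu w\ge c/\rho\quad\text{on }\partial T.\tag{30}$$

The local $W^{2,2N}$ estimate and the Morrey embedding give, on each set $Q\cap T$,

$$\rho\|\nabla w\|_\infty+\rho^{3/2}[\nabla w]_{C^{0,1/2}}+\rho^{3/2}\|\nabla^2w\|_{L^{2N}}\le C.\tag{31}$$

*Step 2: the heat flux outside the wires.* Let $Z$ be the Green potential of $F\mathbf 1_{\Omega\setminus T}$ in $\Omega$. By (28), $Z\in H_0^1(\Omega)\cap C(\overline\Omega)$ and $0\le Z\le C$. Interior estimates give $|\nabla Z|\le C/\rho$ on $\partial T$.

Define $w$ in $\Omega\setminus\overline T$ as the solution of $-\Delta w=F$ that vanishes on $\partial\Omega$ and has the same normal derivative on $\partial T$ as in Step 1. By (30), $w\ge0$. The function $w-Z$ is harmonic, and its normal derivative on $\partial T$ is bounded by $C/\rho$. Lemma 5 and the comparison principle give $|w-Z|\le CY$. Thus $0\le w\le C$ on both sides of $\partial T$. The local Neumann estimate shows that (31) also holds on $Q\cap\{0<t<1/2\}$.

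The function $w$ may jump across $\partial T$. Denote its gradient on the two sides by $\mathbf j$. The normal component of $\mathbf j$ is continuous, so

$$-\operatorname{div}\mathbf j=F\quad\text{in }\Omega.$$

None of the constants so far depends on $\delta$. By (30) and (31), we can now **fix** $\delta=\delta(N,\alpha,\beta)$ so small that

$$-\mathbf j\cdot\nabla t\ge c\rho^{-2}\quad\text{in }\Sigma:=\{-2\delta<t<\delta\}.\tag{32}$$

*Step 3: the temperature and the control.* Fix $\varepsilon=\varepsilon(N,\alpha,\beta)>0$ with $\varepsilon w\le1/2$. Let $s=\max\{-2,\min\{t/\delta,1\}\}$, with $s=1$ outside $T^+$, and define

$$\theta=1-s+\varepsilon\operatorname{dist}(s,[-1,0])\,w.$$

The coefficient of $w$ vanishes on $\partial T$, so $\theta$ has the stated regularity. We have $0\le\theta\le1$ where $s\ge0$, and $2\le\theta\le4$ where $s\le-1$. In between, $\theta=1-t/\delta$. Hence $\sigma_0(\theta)=p$.

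Outside $\Sigma$ we have $\nabla\theta=\varepsilon\mathbf j$, and we put $B=\varepsilon^{-1}I$. In $\Sigma$,

$$\nabla\theta=-a_1\delta^{-1}\nabla t+a_2\,\mathbf j,\qquad\tfrac12\le a_1\le\tfrac32,\quad0\le a_2\le\varepsilon.$$

By (31) and (32), $|\mathbf j|+|\nabla\theta|\le C/\rho$ and $\mathbf j\cdot\nabla\theta\ge c\rho^{-2}$ there. In $\Sigma$ put

$$B=\frac{\mathbf j\otimes\mathbf j}{\mathbf j\cdot\nabla\theta}+I-\frac{\nabla\theta\otimes\nabla\theta}{|\nabla\theta|^2}.$$

This matrix is symmetric and positive definite. It is a smooth function of $(\rho\,\mathbf j,\rho\nabla\theta)$, and this pair ranges in a fixed compact set. This gives $c_*$ and $C_*$. Also $B\nabla\theta=\mathbf j$ a.e. in $\Omega$, which is (3).

By (31), $\int|\nabla B|\le C\rho^{N-1}$ on each of the three sublayers of $\Sigma$ within a cell. The jumps of $B$ across the surfaces $t=-2\delta,-\delta,0,\delta$ obey the same bound. Thus $\int_\Omega|DB|\le C\rho_0\,\mathfrak m(T^+)=o(1)$. □

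## 4. Asymptotic analysis of the networks as $n\to\infty$

Put $\Lambda=C_*/c_*$. The system is invariant under the change $(B,\theta,\sigma)\mapsto(kB,\theta/k,\sigma(k\,\cdot))$, $k>0$. We may therefore assume that $m_1=c_*$, $m_2\ge C_*$ and $\sigma=\sigma_0$.

If $N\ge4$, let $\gamma_0>0$ be a De Giorgi Hölder exponent for the ellipticity ratio $m_2/m_1$, and choose

$$0<d-(N-2)<\min\{\gamma_0,\gamma_1\}.\tag{33}$$

This is legitimate because $\Lambda$ does not depend on $d$. Finally, fix $R_0$ small. Proposition 3 gives feasible triples $(B_n,u_n,\theta_n)$ for all large $n$. Write $F_n=|\nabla u_n|^{p_n}$.

**Proof of Theorem 1** Part (i) has been proved.

*Compactness.* Lemma 2 bounds $u_n$ in $W^{1,\alpha}(\Omega)$, and $m_1\int|\nabla\theta_n|^2\le4\int F_n\le C$. Pass to a subsequence along which $B_n$, $u_n$ and $\theta_n$ converge as stated in (ii) and almost everywhere. We may also assume that $F_n\,dx$ converges weakly-$*$ on $\overline\Omega$.

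A compact set disjoint from $K$ meets only boundedly many levels of the network when $n$ is large. On such a set the exponents $p_n$ are uniformly Lipschitz. They converge to the exponent (23) of the limit network. That network consists of the trunks, the two infinite trees with $h_n$ replaced by $0$, and the shunt if $N=3$. The limit exponent equals $\sigma(\theta)$ a.e.

By (R1), $u_n\to u$ in $C^1_{loc}(\Omega\setminus K)$. Near a point of $\partial\Omega\setminus K$ all the exponents equal $\alpha$. There we test the equations for $u_n$ and $u_k$ with $\eta(u_n-u_k)$, where $\eta$ is a local cut-off. Monotonicity then gives local strong convergence of the gradients in $L^\alpha$. Hence (7) holds with a nonnegative measure $\mathfrak s$ carried by $K$.

*The singular measure.* Let $x\in K$ and $0<s\le R_0$. For large $n$, the ball $\mathbb B_{s/2}(x)$ contains at least $c(s/R_n)^d$ resistors. By Proposition 2(a), each of them produces heat at least $cR_n^d$. The resistors converge to the null set $K$, so $\mathfrak s(\mathbb B_s(x))\ge cs^d$.

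Conversely, Proposition 2(b), (22) and (28) give $\int_{\mathbb B_s(x)\cap\Omega}F_n\le Cs^d$ for large $n$. Therefore

$$cs^d\le\mathfrak s(\mathbb B_s(x))\le Cs^d\qquad(x\in K,\ 0<s\le R_0).\tag{34}$$

This proves (ii).

*The limit equations.* The fluxes $A_{p_n}(\nabla u_n)$ are bounded in $L^{\beta'}$ and converge a.e. They therefore converge to $A_p(\nabla u)$ in $L^1$. Since the $u_n$ are uniformly bounded, we can pass to the limit in (2) and (6).

Passing to the limit in (5) gives (8). In particular, $u$ violates (5), so $u\notin H^p$. In each neighbourhood of a point of $K$, the sets $\{p=\alpha\}$ and $\{p=\beta\}$ both have positive measure. Hence $\theta$ is essentially discontinuous there. This proves (iii).

*The case $N\ge4$.* The equation in (9) is the limit of (3). By (21), the trunks and trees produce heat at most $CR_0^{d+a}$. The network lies in a ball $\mathbb B_{CR_0}$. By (28), the heat in $\mathbb B_{2CR_0}\setminus T$ is at most $CR_0^{N-q}$. The Caccioppoli inequality with an exterior cut-off bounds the heat outside $\mathbb B_{2CR_0}$ by $CR_0^{N-\alpha}$.

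Fatou's lemma, applied outside the resistors, now gives $\int|\nabla u|^p=o(1)R_0^d$. Since $\mathfrak s(K)\ge cR_0^d$, part (iv) follows for small $R_0$. □

**Proof of Theorem 2** Since $\theta_n\to\theta$ in $L^r(\Omega)$, the infimum of $J$ is zero. A minimizer would have the temperature $\theta$ and hence the exponent $p$.

*The case $N=3$.* Suppose that $(B',u',\theta)\in\Xi_0$. We show that $u'$ is short-circuited through $K$, and so cannot keep the shunt hot.

Let $\varphi$ be smooth. Along the two mirror branches of the limit network that end at $x\in K$, the cell means of $\varphi$ tend to the same value $\varphi(x)$. Sum (24) along these branches and average over $(\omega_1,\omega_2,\dots)$. We obtain (26) with $S$ consisting of the trunks and trees only. By (21),

$$\Big|\int_\Omega g\cdot\nabla\varphi\Big|\le CR_0^{(d+a)/\beta'}\|\nabla\varphi\|_{L^\beta(\{p=\beta\})}.$$

This inequality extends to $\varphi\in H^p$. Taking $\varphi=u'$ and using (5), we get $\int|\nabla u'|^p\le CR_0^{d+a}$.

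The function $\theta\in H_0^1(\Omega)\cap L^\infty(\Omega)$ is a limit in $H_0^1(\Omega)$ of uniformly bounded test functions. We may therefore test (3) with it. On the layer $\{-\delta<t<0\}$ of the shunt we have $\theta=1-t/\delta$. Hence

$$cR_0^d\le m_1\int_\Omega|\nabla\theta|^2\le\int_\Omega\theta\,|\nabla u'|^p\le CR_0^{d+a}.$$

This is false for small $R_0$.

*The case $N\ge4$.* Suppose that $-\operatorname{div}(B'\nabla\theta)=G\in L^1(\Omega)$. The measures $\mathfrak s$ and $|G|\,dx$ are mutually singular. By the Besicovitch differentiation theorem and (34), there is $x\in K$ such that

$$s^{-d}\int_{\mathbb B_s(x)}|G|\to0\quad\text{as }s\to0.$$

All balls below are centred at $x$, and constants may depend on $m_2$.

Let $\bar\theta$ be the $B'$-harmonic function in $\mathbb B_s$ with the boundary values of $\theta$. The $L^1$ estimate of Stampacchia (1965) gives

$$\int_{\mathbb B_s}|\nabla(\theta-\bar\theta)|\le Cs\int_{\mathbb B_s}|G|.$$

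De Giorgi's theorem, with the Caccioppoli and Poincaré inequalities, gives for $\tau\le1/4$

$$\int_{\mathbb B_{\tau s}}|\nabla\bar\theta|\le C\tau^{N-1+\gamma_0}\int_{\mathbb B_s}|\nabla\bar\theta|.$$

Thus $\Theta(s)=s^{-d-1}\int_{\mathbb B_s}|\nabla\theta|$ satisfies

$$\Theta(\tau s)\le C\tau^{\gamma_0-(d-N+2)}\Theta(s)+C(\tau)\,s^{-d}\int_{\mathbb B_s}|G|.$$

By (33), we can fix $\tau$ so that the first coefficient is at most $1/2$. Then $\Theta(\tau^kR_0)\to0$ as $k\to\infty$.

On the other hand, testing (9) with a cut-off gives $\mathfrak s(\mathbb B_{s/2})\le Cs^d\Theta(s)$. This contradicts the lower bound in (34). □

## 5. Conclusion

Smoothness of the source and of the law $\sigma$, monotonicity of $\sigma$, a narrow range of exponents and a small $BV$ bound on the controls do not together make the thermistor problem compact. In dimensions $N\ge4$ the singular measure allowed by Zhikov's relaxation does occur. In dimension three a positive part of the power can be lost on the boundary. In both cases the OCP (1)–(4) can fail to have a solution, so a general existence theorem for it needs further assumptions.

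Our examples use exponents on both sides of the Ohmic value $2$ and anisotropic conductivities with a large ellipticity ratio. They do not decide whether concentration is possible for $B=I$, for $N=2$, or inside a three-dimensional domain. Nor do they show that the state system lacks a solution for some fixed control.
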